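# The Depth of Sparse Local Solutions in $\ell_0$ and Capped-$\ell_1$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth concave penalties, the global minimizer of penalized least squares is the only sparse local solution once the sample size $n$ is a large multiple of $s\ln p$, where $s$ is the sparsity and $p$ the dimension. Corresponding results for the $\ell_0$ and capped-$\ell_1$ penalties assume a minimum signal strength. We determine what remains true without that assumption, for independent Gaussian predictors, Gaussian noise and a penalty level of the usual order. For every target vector, all sparse coordinatewise minimizers lie within $O_P(s^2(\ln p)/n)$ model changes of the global solution. This order cannot be improved. For an explicit target vector, there are with high probability non-global sparse solutions that withstand every move of this order of size, even when all coefficients are refitted. Thus uniqueness requires a sample size of order $s^2\ln p$, and when $n\asymp s\ln p$, optimality against any $o(s)$ simultaneous changes does not imply global optimality.

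## 1 Introduction

Suppose that we observe an $n\times p$ matrix $X$, with columns $x_j$ of length $\sqrt n$, and the vector
$$y=X\beta+\varepsilon. \tag{1}$$
The unknown $\beta$ has support $S$ of size $s$. We study the penalized loss
$$L(b)=\frac1{2n}\|y-Xb\|^2+\sum_{j=1}^p\rho(b_j) \tag{2}$$
and its global minimizer $\widehat\beta$, for the $\ell_0$ and capped-$\ell_1$ penalties
$$\rho(t)=\frac{\lambda^2}{2}I\{t\ne0\}\qquad\text{and}\qquad \rho(t)=\min\Big(\lambda|t|,\frac{\gamma\lambda^2}2\Big). \tag{3}$$
In the second case $\gamma>1$ is fixed. In the first we set $\gamma=1$.

Numerical procedures for (2) usually stop when no move of a certain kind lowers $L$. We ask how large the permitted moves must be before a sparse stopping point has to equal $\widehat\beta$. For Gaussian data with noise level $\sigma$, we show that the answer, in the worst case over $\beta$, is of the order
$$K=(s\lambda/\sigma)^2 .$$
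At the usual penalty level, $K\asymp s^2(\ln p)/n$.

## 2 Survey of Existing Results on Local Solutions

### 2.1 Terminologies

We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $\triangle$ for the symmetric difference. Let $W=X^\top X/n-I$, and let $W_D$ be its principal submatrix indexed by $D$. Constants $C,c,C_1,c_1,\ldots$ are positive and depend at most on $\gamma$.

**Definition 1.** Let $A(b)=\{j:\rho(b_j)=\gamma\lambda^2/2\}$ and $d(b,b')=|A(b)\triangle A(b')|$.

- (a) A vector $b$ is a *coordinatewise solution* if no change of a single coordinate, of any size, lowers $L$.
- (b) For $r\ge1$, it is an *$r$-local solution* if $L(b)\le L(b')$ for all $b'\in\mathbb R^p$ with $d(b,b')\le r$.
- (c) It is *sparse* if $\|b\|_0\le c_1n/\ln p$, with the constant $c_1$ of Lemma 1.
- (d) The *depth* $R$ is the smallest integer $r\ge1$ for which every sparse $r$-local solution is global.

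For the $\ell_0$ penalty, $A(b)$ is the support of $b$. For the capped-$\ell_1$ penalty, it is the set of coefficients that have reached the cap. A move in (b) may refit every coefficient. An $r$-local solution is a coordinatewise solution and a local minimizer in the ordinary sense.

Following [18], a class of designs is *$\ell_2$ regular* if it contains, with high probability, a column-normalized Gaussian design whose covariance has bounded condition number, whenever $s(\ln p)/n$ is sufficiently small.

### 2.2 Previous Results

Zhang and Zhang [18] proved under $\ell_2$ regularity that the global solution is the only sparse local solution when the concavity of the penalty is below a sparse eigenvalue. This covers the SCAD and MCP penalties and needs no lower bound on the signal. For the capped-$\ell_1$ penalty, their Theorem 5 and Corollary 3 give the same conclusion when $\min_{j\in S}|\beta_j|$ is a large multiple of $\lambda$. Their Theorem 4 identifies the global $\ell_0$ solution under a similar condition. They suggested that this difference reflects an advantage of smooth penalties.

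For stationary points, the difference is easy to see: the penalties in (3) can have $2^s$ local minima on an orthogonal design. That example disappears under exact coordinate minimization, since an orthogonal design almost surely has only one coordinatewise solution. Coordinatewise optimality and stronger exchange conditions were developed by Beck and Eldar [1] and by Hazimeh and Mazumder [7]. For the $\ell_0$ penalty, a $2k$-local solution is in particular a PSI($k$) minimum in the sense of [7]. The question is whether such conditions restore uniqueness under $\ell_2$ regularity.

The closest result known to us is due to Gamarnik and Zadik [6], for cardinality-constrained regression on independent Gaussian predictors. They exclude nontrivial local minima under single swaps when $n\ge Cs\ln p$ and the signal is strong. Their local minima, obtained from an overlap gap, occur when $n\le cs\ln p$. The support recovery theorem for the splicing algorithm [20] also assumes a minimum signal strength.

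Without that assumption, local solutions are known to attain the statistical error rate [8, 11], but this does not identify them with the global solution. The lower bounds in [10, 19] use specially constructed, ill-conditioned designs. Our lower bound holds for a typical isotropic Gaussian design, at sample sizes far above $s\ln p$.

Our proofs borrow ideas from spin glass theory. Palmer and Pond [15] argued that stability forces a scarcity of small local fields; see also [9, 13] for the connection with large avalanches. Palassini and Young [14] perturbed a system against its own ground state to find excitations numerically. Rigorous results for mean-field models without an external field include multiple valleys [3] and strongly stable local optima [4, 12]. In regression the noise acts as a strong random field, so those results do not apply.

## 3 High-Level Description of Main Results

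The following heuristic explains the size of $K$; it is not used in the proofs. Both penalties have a thresholding rule with a jump of height $\lambda$. If $k$ coordinates cross the jump, the inputs to the other coordinates move by about $\lambda\sqrt{k/n}$. Noise spreads these inputs over an interval of length about $\sigma/\sqrt n$. Hence up to about $s\lambda\sqrt k/\sigma=\sqrt{Kk}$ coordinates are pushed across the jump. A change in $k$ coordinates can sustain itself only when $k\lesssim K$.

Subsection 4.2 gives two properties of the global solution: a maximum-norm bound and an anti-concentration bound. Subsection 4.3 deduces that $R=O_P(1\vee K)$ for every $\beta$, and that the sparse coordinatewise solution is unique when $K$ is small.

Subsection 4.4 contains the main result, a matching lower bound. Its proof has three steps. First, every change of the optimal model in at most a small multiple of $K$ coordinates has a definite cost per coordinate. Second, a small displacement of the data against the optimal model increases the Gaussian density by a large factor, so the displacement map must be many-to-one. Third, data sets with the same image are very close to each other, while their optimal models are far apart. The first step then turns each of these models into a deep local solution for the observed data.

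## 4 Technical Statements of the Main Results

### 4.1 General Assumptions and Definitions

The following assumption is in force throughout.

**Assumption 1.** The columns are $x_j=\sqrt n\,G_j/\|G_j\|$ with independent $G_j\sim N(0,I_n)$. The noise $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of the $G_j$. The vector $\beta$ is deterministic, $s\ge1$, $p\ge2$, and
$$C_0\,\sigma\sqrt{(\ln p)/n}\ \le\ \lambda\ \le\ \sigma/(C_0\sqrt s), \tag{4}$$
where $C_0=C_0(\gamma)$ is sufficiently large.

No other constant depends on $C_0$. When $\lambda$ is a large fixed multiple of $\sigma\sqrt{(\ln p)/n}$, condition (4) only asks that $s(\ln p)/n$ be small. With $h=\sigma/\sqrt n$, it gives
$$n\ge C_0^4s\ln p,\qquad K\le s,\qquad s^2/n=K(h/\lambda)^2\le K/(C_0^2\ln p). \tag{5}$$

Let $t_*=(\gamma+1)\lambda/2$, $\operatorname{soft}(t)=\operatorname{sgn}(t)(|t|-\lambda)_+$, and
$$u(b)=b+X^\top(y-Xb)/n=X^\top y/n-Wb .$$
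As a function of $b_j$ alone, $L$ equals $(b_j-u_j)^2/2+\rho(b_j)$ plus a constant. Its minimizer is $u_j$ if $|u_j|>t_*$ and $\operatorname{soft}(u_j)$ if $|u_j|<t_*$. Both are minimizers if $|u_j|=t_*$. A coordinatewise solution therefore satisfies
$$b_j=\operatorname{soft}(u_j)+\lambda\chi_j,\qquad \chi_j=\operatorname{sgn}(u_j)I\{j\in A(b)\}, \tag{6}$$
with $|u_j|\ge t_*$ on $A(b)$ and $|u_j|\le t_*$ elsewhere.

Put $\rho_0(t)=\lambda|t|$ for the capped-$\ell_1$ penalty. For the $\ell_0$ penalty, put $\rho_0(0)=0$ and $\rho_0(t)=\infty$ otherwise. The convex functions
$$L_B(b)=\frac1{2n}\|y-Xb\|^2+\frac{\gamma\lambda^2}2|B|+\sum_{j\notin B}\rho_0(b_j)$$
attain their minima and satisfy $L_B(b)\ge L(b)$, with equality when $B=A(b)$.

Let $\Sigma=X_S^\top X_S/n$, and let $\theta=\Sigma^{-1}X_S^\top y/n$ be the oracle least squares estimator. Given $X$, it is distributed as $N(\beta_S,h^2\Sigma^{-1})$. For $B\subseteq S$, define
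$$M_\theta(B)=\min_{b\in\mathbb R^S}\Big\{\frac12(b-\theta)^\top\Sigma(b-\theta)+\frac{\gamma\lambda^2}2|B|+\sum_{j\in S\setminus B}\rho_0(b_j)\Big\}. \tag{7}$$
Up to a term not depending on $B$, this is the minimum of $L_B$ over vectors supported in $S$. We identify such vectors with elements of $\mathbb R^S$.

### 4.2 Basic Properties of the Global Solution

Let $\kappa=1/4$ for the $\ell_0$ penalty and $\kappa=\min(1,\gamma-1)/4$ for the capped-$\ell_1$ penalty. Put $\nu=\kappa\lambda^2/8$.

**Proposition 1.** *With probability at least $1-C/p$, every $b$ with $L(b)\le\min L+\nu$ satisfies $\|u(b)-\beta\|_\infty\le\kappa\lambda$. In this event, every global solution is supported in $S$.*

Let $\bar b$ minimize $L$ among vectors supported in $S$. For $j\in S$, define the *margin* $m_j=\big||u_j(\bar b)|-t_*\big|$.

**Proposition 2.** *The vector $\bar b$ is almost surely unique. If $\|W_S\|\le1/10$, then for all $w>0$ and all $D\subseteq S$ of size $k\ge1$,*
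$$P\Big\{\sum_{j\in D}m_j\le kw\ \Big|\ X\Big\}\le(Cw/h)^k .$$

### 4.3 An Upper Bound for the Depth

**Theorem 1.** *Let $k\ge1$ be an integer. With probability at least $1-C/p-(CK/k)^{k/2}$, the global solution is unique, and every sparse coordinatewise solution $\widetilde\beta$ satisfies*
$$d(\widetilde\beta,\widehat\beta)\le2(k-1),\qquad \|\widetilde\beta-\widehat\beta\|^2\le7\lambda^2(k-1).$$
*In particular, $R\le2k$.*

**Remark 1.** When the coefficients are near $t_*$, Theorem 5 of [18] bounds the squared distance between sparse capped-$\ell_1$ solutions by $O(\lambda^2s)$. For coordinatewise solutions, Theorem 1 replaces this by $O_P(\lambda^2K)$. At the usual penalty level, this is smaller by a factor of order $s(\ln p)/n$.

### 4.4 A Matching Lower Bound

In this subsection we consider any sequence of models with
$$|\beta_j|=t_*\ \text{ for all }j\in S,\qquad K\to\infty. \tag{8}$$

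**Proposition 3.** *Suppose (8) holds. For all $T_1\ge1$ and $\epsilon\in(0,1)$, there is $a_0=a_0(\gamma,T_1,\epsilon)>0$ such that the following holds with probability at least $1-\epsilon-o(1)$. The function $M_\theta$ has a unique minimizer $A$, and*
$$M_\theta(B)-M_\theta(A)\ge T_1\frac{\lambda h}{s}|A\triangle B|\quad\text{for all }B\subseteq S\text{ with }|A\triangle B|\le a_0K. \tag{9}$$

**Theorem 2.** *Suppose (8) holds. For every integer $N\ge1$ and every $\epsilon\in(0,1)$, there are $a,a'>0$, depending only on $(\gamma,N,\epsilon)$, such that the following holds with probability at least $1-\epsilon-o(1)$. There are $aK$-local solutions $b^0=\widehat\beta,b^1,\ldots,b^N$, all supported in $S$, with*
$$d(b^i,b^l)\ge aK\quad(i\ne l),\qquad 0<L(b^i)-L(\widehat\beta)\le a'\lambda h\quad(i\ge1).$$
*In particular, $R>aK$.*

**Remark 2.** By (6), these solutions satisfy $\|b^i-b^l\|^2\ge a\lambda^2K$. Thus all three bounds in Theorem 1 have the correct order. Since $\lambda h=o(\lambda^2)$, their losses differ by much less than the full penalty for one variable.

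The two theorems give the following consequence directly.

**Corollary 1.** *Suppose $\lambda\asymp\sigma\sqrt{(\ln p)/n}$ and $p\to\infty$.*

- *(i) If $n/(s^2\ln p)\to\infty$, then for every $\beta$ the global solution is the only sparse coordinatewise solution, with probability tending to one.*
- *(ii) If $n/(s^2\ln p)\to0$ and $|\beta_j|=t_*$ on $S$, then the ratio $Rn/(s^2\ln p)$ and its reciprocal are bounded in probability. For every $1\le r=o(s^2(\ln p)/n)$, the number of non-global sparse $r$-local solutions tends to infinity in probability.*

As an example, let $s\to\infty$ and let $n$ be an arbitrarily large fixed multiple of $s\ln p$. For a large enough multiple, any given $\ell_2$ regularity condition holds with high probability. So does the null consistency condition of [18], by Subsection 5.1. Yet $R$ is of order $s$ for the target in (8). Hence no $\ell_2$ regularity condition can replace the signal strength assumption in Corollary 3 of [18], even if local solutions are required to withstand any $o(s)$ simultaneous changes.

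**Remark 3.** Theorem 2 concerns the relation between local and global optimality. It is not a lower bound on running time, and it does not say which solution a particular initialization reaches.

## 5 Technical Proofs

We begin with three lemmas.

**Lemma 1.** *For each nonempty set $F$ and $t\ge0$,*
$$P\big\{\|W_F\|\wedge1>C\sqrt{(|F|+t)/n}\big\}\le2e^{-t}.$$
*Consequently $\mathbb E(\|W_F\|\wedge1)^{2|F|}\le(C|F|/n)^{|F|}$. For a small $c_1$, the event $\Omega_0$ that $\|W_F\|\le1/10$ for all $|F|\le2c_1n/\ln p$ has probability at least $1-C/p$.*

*Proof.* By Theorem II.13 of [5], with probability at least $1-2e^{-t}$, all singular values of $(G_j,j\in F)/\sqrt n$ lie within $(\sqrt{|F|}+\sqrt{2t})/\sqrt n$ of one. The column norms then lie in the same interval. This proves the first bound, which is trivial unless $(|F|+t)/n$ is small. Integration and a union bound give the other two. ∎

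The next fact is known; see [16].

**Lemma 2.** *For any response vector and any normalized design, the minimum of (2) is the same for the $\ell_0$ penalty and for $\min(\lambda|t|,\lambda^2/2)$.*

*Proof.* The second penalty is no larger than the first. Minimize its loss over each coordinate in turn. Each time, a minimizer can be chosen in $\{0\}\cup\{|t|\ge\lambda\}$, where the two penalties agree. ∎

**Lemma 3.** *For each $q\in(0,1)$ there are $\alpha\in(0,1)$ and $k_0$ with the following property. For every fixed $F$ of size $k\in[k_0,n]$ and every $z\in\{\pm1\}^F$,*
$$P\Big\{\|W_F\|\le\tfrac1{10}\ \text{ and }\ z_D^\top W_Dz_D\ge-\alpha|D|\sqrt{k/n}\ \text{ for all }D\subseteq F\Big\}\le q^k .$$

*Proof.* By symmetry, assume that all $z_j=1$. Expose the columns one at a time, and let the first $Q$ columns start $Q$ groups. At each later step, let $e_1,\ldots,e_Q$ be the unit vectors along the current group sums. Put the new column $x_j$ into a group $i$ with $e_i^\top x_j\le-1$ if there is one, and discard it otherwise.

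Suppose that the submatrix of $W$ on the exposed columns has norm at most $1/10$. Then $|e_i^\top e_l|\le1/9$ for $i\ne l$. By Sudakov's minoration, $\max_i(-e_i^\top G_j)$ has conditional mean at least $c\sqrt{\ln Q}$. Its conditional variance is at most one. A discard requires that this maximum be less than $2$, or that $\|G_j\|>2\sqrt n$. We can therefore fix $Q$ so that, for large $n$, a discard has conditional probability at most $q^2/4$.

It follows that the probability of having $\|W_F\|\le1/10$ and at least $k/2$ discards is at most $2^k(q^2/4)^{k/2}=q^k$. If $\|W_F\|\le1/10$ and there are fewer discards, some group $D$ has size at least $k/(2Q)$. A group of size $i$ has a sum of length at least $\sqrt{0.9\,in}$. Hence, for large $k$,
$$z_D^\top W_Dz_D\le-2\sum_{i<|D|}\sqrt{0.9\,i/n}\le-|D|^{3/2}/\sqrt n .$$
The lemma follows with $\alpha=1/(2\sqrt Q)$. ∎

### 5.1 Proof of Proposition 1

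The first step is the null consistency argument of [18]. Let $P_F$ be the projection onto the span of $X_F$. By (4), the chi-squared tail bound and a union bound, with probability at least $1-C/p^4$ we have
$$\|P_F\varepsilon\|\le(\lambda/2)\sqrt{n|F|}\quad\text{for all }F.$$
Then zero minimizes the $\ell_0$ loss with response $2\varepsilon$. By Lemma 2, it also minimizes the capped-$\ell_1$ loss. Thus, for either penalty and all $v$,
$$\varepsilon^\top Xv/n\le\|Xv\|^2/(4n)+\tfrac12\textstyle\sum_j\rho(v_j).$$
Let $L(b)\le L(\beta)+\nu$ and $\Delta=b-\beta$. Taking $v=\Delta$ and using $0\le\rho\le\gamma\lambda^2/2$ on $S$, we obtain
$$\|X\Delta\|^2/n+\textstyle\sum_j\rho(\Delta_j)\le C\lambda^2s. \tag{10}$$

By (10), at most $Cs$ entries of $\Delta$ exceed $\lambda/2$ in absolute value, and the others have $\ell_1$ norm at most $C\lambda s$. Arrange the others by decreasing magnitude in blocks of size $s$. The Euclidean norms of these blocks sum to at most $C\lambda\sqrt s$. On $\Omega_0$, apply the upper eigenvalue bound to the blocks and the lower eigenvalue bound to the large entries. This gives
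$$\|\Delta\|\le C\lambda\sqrt s. \tag{11}$$

The second step moves the noise along one column, in the spirit of the Gaussian interpolation in [2]. Fix $j$ and put
$$\xi=\|G_j\|/\sqrt n,\qquad f(b)=\sum_{i\ne j}x_i(b_i-\beta_i),\qquad \Lambda(b)=G_j^\top(\varepsilon-f(b))/n=\xi\,(u_j(b)-\beta_j).$$
For fixed $|t|\le\sigma$, let $\varepsilon_t=\varepsilon-tG_j$. Let $b^{(t)}$ be a minimizer of
$$L^t(b)=\|\varepsilon_t-f(b)\|^2/(2n)+\sum_{i\ne j}\rho(b_i)=L^0(b)-t\Lambda(b)+t^2\xi^2/2,$$
chosen as a measurable function of $\varepsilon_t$ and $X_{-j}=(x_i,i\ne j)$.

The vector $\varepsilon_t$ is independent of $X_{-j}$ and has variance at most $2\sigma^2$ in each coordinate. The proof of (10) therefore gives $\|f(b^{(t)})\|\le C\lambda\sqrt{ns}\le C\sigma\sqrt n/C_0$, with probability at least $1-C/p^4$. Given $(\varepsilon_t,X_{-j})$, the vector $G_j$ is Gaussian with mean $-t\varepsilon_t/(\sigma^2+t^2)$ and covariance at most $I$. Hence, with probability at least $1-C/p^4$, we have $\xi\ge1/2$ and
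$$|\Lambda(b^{(t)})|\le\frac{|G_j^\top\varepsilon|}n+\Big(\frac{|t|\,\|\varepsilon_t\|}{\sigma^2}+3\sqrt{\ln p}\Big)\frac{\|f(b^{(t)})\|}n\le\frac{C(|t|+\lambda)}{C_0}. \tag{12}$$
With probability at least $1-C/p$, this holds for all $j$ and all $t\in\lambda\mathbb Z$ with $|t|\le C\lambda\sqrt s$. These values satisfy $|t|\le\sigma$ by (4).

Now let $L(b)\le\min L+\nu$ and $t_b=\Delta_j/\xi$. Adding the inequalities $L^{t_b}(b)\le L^{t_b}(b^{(t)})+\nu$ and $L^t(b^{(t)})\le L^t(b)$ gives
$$(t-t_b)\{\Lambda(b)-\Lambda(b^{(t)})\}\le\nu.$$
By (11), we can choose a grid point on each side of $t_b$ with $\lambda\le|t-t_b|\le2\lambda$. Then (12) yields
$$|u_j(b)-\beta_j|\le\kappa\lambda/4+C(|\Delta_j|+\lambda)/C_0 .$$
Replacing $b_j$ by $u_j(b)$ lowers $L$ by at most $\nu$, so $|b_j-u_j(b)|\le C\lambda$. Thus $|\Delta_j|\le|u_j(b)-\beta_j|+C\lambda$, and the stated bound follows for large $C_0$. The assertion about the support follows from (6). ∎

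### 5.2 Proof of Proposition 2

The bound is analogous to Wegner's estimate for disordered systems [17]. Condition on $X$ and let $\zeta=\Sigma\theta\sim N(\Sigma\beta_S,h^2\Sigma)$. The vector $\bar b$ minimizes
$$b^\top\Sigma b/2-\zeta^\top b+\textstyle\sum_{j\in S}\rho(b_j).$$
The minimum value is concave in $\zeta$, and the negative of any minimizer is a supergradient. So $\bar b$ is unique for almost every $\zeta$.

Fix $\zeta_{S\setminus D}$. The conditional density of $\zeta_D$ is at most $h^{-k}$. We claim that the map $\zeta_D\mapsto u_D(\bar b)$ is injective on the set where $\bar b$ is unique. Uniqueness excludes $|u_j|=t_*$, so $u_D$ determines $\bar b_D$. Given $\bar b_D$, the other coordinates minimize a function that does not involve $\zeta_D$, so uniqueness determines them too. Finally, $\zeta_D=u_D+(W_S\bar b)_D$. This proves the claim.

Divide this set into finitely many pieces according to $F=\operatorname{supp}(\bar b)$ and $g_F=(u-\bar b)_F\in\{0,\pm\lambda\}^F$. On each piece,
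$$\bar b_F=\Sigma_{FF}^{-1}(\zeta_F-g_F),\qquad u_F=\bar b_F+g_F,\qquad u_{D\setminus F}=\zeta_{D\setminus F}-\Sigma_{D\setminus F,F}\,\bar b_F .$$
The map is thus affine and block triangular on each piece. Its determinant is a principal minor of $\Sigma_{FF}^{-1}$ of order at most $k$, and so is at least $2^{-k}$. Hence $u_D$ has density at most $(2/h)^k$. The set $\{u_D:\sum_{j\in D}||u_j|-t_*|\le kw\}$ has volume at most $(4kw)^k/k!\le(4ew)^k$, which completes the proof. ∎

### 5.3 Proof of Theorem 1

We work on $\Omega_0$ and the event of Proposition 1, where almost surely $\widehat\beta=\bar b$ is unique. Let $\widetilde\beta$ be a sparse coordinatewise solution. We mark the quantities in (6) by hats and tildes, and put
$$\Delta=\widetilde\beta-\widehat\beta,\qquad J=\operatorname{supp}(\widetilde\beta)\setminus S,\qquad D=\{j\in S:\widetilde\chi_j\ne\widehat\chi_j\},\qquad l=|D|.$$
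Let $\delta_1=\|W_{S\cup J}\|\le1/10$. Let $\Delta^0$ equal $\lambda(\widetilde\chi-\widehat\chi)$ on $D$ and zero elsewhere, so that $\|\Delta^0\|\le2\lambda\sqrt l$.

For $j\in S$, (6) gives $|\Delta_j-\Delta_j^0|\le|\widetilde u_j-\widehat u_j|$. For $j\in J$, we have $|\widehat u_j|\le\lambda/4$ and
$$\max(\lambda,|\Delta_j|)\le|\widetilde u_j|\le2|\widetilde u_j-\widehat u_j|.$$
Since $\widetilde u-\widehat u=-W\Delta$, both $\|\Delta-\Delta^0\|$ and $\lambda\sqrt{|J|}$ are at most $2\delta_1\|\Delta\|$. Therefore
$$\|\Delta\|\le\tfrac52\lambda\sqrt l,\qquad |J|\le25\delta_1^2l\le l,\qquad d(\widetilde\beta,\widehat\beta)\le2l. \tag{13}$$
It remains to bound the probability that $l\ge k$ for some $\widetilde\beta$.

For a large constant $C_1$, define the nonnegative variable
$$\Gamma=\max_{J'\subseteq S^c}\big\{(\|W_{S\cup J'}\|\wedge1)^2-C_1|J'|(\ln p)/n\big\}.$$
Lemma 1 gives $P\{\Gamma>C(s+t)/n\}\le\sum_{J'}2e^{-t}p^{-2|J'|}\le4e^{-t}$. Hence $\mathbb E\Gamma^l\le(Cs/n)^l$ for $l\le s$. By (5) and (13), $\delta_1^2\le\Gamma+\delta_1^2/2$, so $\delta_1^2\le2\Gamma$.

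For $j\in D$, one of the points $\pm t_*$ lies between $\widehat u_j$ and $\widetilde u_j$. Thus $m_j\le|(W\Delta)_j|$, and for $l\ge1$,
$$\frac1l\sum_{j\in D}m_j\le\frac{\|W_D\|\,\|\Delta^0\|+\delta_1\|\Delta-\Delta^0\|}{\sqrt l}\le2\lambda\|W_D\|+10\lambda\Gamma. \tag{14}$$
For fixed $D$, the right side depends only on $X$. By Proposition 2 and Lemma 1, the probability that $\Omega_0$ occurs and (14) holds for some $D$ of size $l\ge K$ is at most
$$\binom sl\Big(\frac{C\lambda}h\Big)^l\Big(\sqrt{\frac ln}+\frac sn\Big)^l\le\Big\{\frac{C\sqrt K(\sqrt l+s/\sqrt n)}l\Big\}^l\le\Big(\frac{C_2K}l\Big)^{l/2}.$$
The last step uses (5), and we may take $C_2\ge1$. If $k\ge4C_2K$, the sum over $l\ge k$ is at most $(4C_2K/k)^{k/2}$. For smaller $k$ the theorem is vacuous. ∎

### 5.4 Proof of Proposition 3

After changing the signs of columns, we may assume that $\beta_j=t_*$ on $S$. By (5) and (8), $s\to\infty$ and $h/\lambda\to0$. In this subsection and the next, inequalities are asserted for all sufficiently late terms of the sequence.

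Put $\delta=\|W_S\|$. We only consider designs with $\delta\le C\sqrt{s/n}=o(1)$, which have probability tending to one. Let $b^B$ be the minimizer in (7), and put
$$g^B=\Sigma(\theta-b^B)=\nabla_\theta M_\theta(B),\qquad u^B=b^B+g^B=\Sigma\theta-W_Sb^B .$$
The optimality conditions are
$$b_j^B=u_j^B\quad(j\in B),\qquad b_j^B=\pi(u_j^B)\quad(j\in S\setminus B), \tag{15}$$
where $\pi=\operatorname{soft}$ for the capped-$\ell_1$ penalty and $\pi=0$ for the $\ell_0$ penalty. Both $\pi(t)$ and $t-\pi(t)$ are 1-Lipschitz. In particular, $u^B$ is Lipschitz in $\theta$ with constant $(1+\delta)/(1-\delta)\le2$.

We also need the following implication:
$$M_\theta(B)\le M_\theta(B\triangle\{j\})\ \text{ for all }j\in S\quad\Longrightarrow\quad A(b^B)=B. \tag{16}$$
Indeed, dropping an index $j\in B\setminus A(b^B)$ lowers $M_\theta$. An index $j\in A(b^B)\setminus B$ can occur only for the capped-$\ell_1$ penalty. Adding it does not raise the objective at $b^B$, and $g_j^B\ne0$ then permits a strict decrease.

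Let $\mathcal G=\mathcal G(X_S)$ be the set of $\theta$ with these three properties:

- The vector $\bar b$ is unique. By (16), $A=A(\bar b)$ is then the only minimizer of $M_\theta$.
- Every $B$ with $M_\theta(B)\le M_\theta(A)+\nu$ satisfies $\|u^B-\beta_S\|_\infty\le\kappa\lambda$.
- We have $\|\theta-\beta_S\|\le2h\sqrt s$ and $\|\theta-\beta_S\|_1\ge hs/2$.

Propositions 1 and 2 and the law of large numbers give $P\{\theta\in\mathcal G\}\to1$. For $\theta\in\mathcal G$, let $z_j=1$ on $A$ and $z_j=-1$ on $S\setminus A$. Then $u^A=\beta_S+z\circ m$.

Let $V=I$ for the capped-$\ell_1$ penalty. For the $\ell_0$ penalty, let $V=I_A+\Sigma^{-1}(I-I_A)$, where $I_A$ is the coordinate projection onto $A$. In both cases $V$ is invertible and $\|V\|\le2$.

**Lemma 4.** *Let $\theta\in\mathcal G$, $B\subseteq S$, $D=A\triangle B$ and $k=|D|\ge1$. Put $H_B(v)=M_{\theta+v}(B)-M_{\theta+v}(A)$.*

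- *(i) For a constant $C_3\ge1$ and all $\|v\|\le\lambda$, we have $|H_B(v)-H_B(0)|\le C_3\lambda\sqrt k\,(\|v_D\|+\delta\|v\|)$.*
- *(ii) We have $\sum_{j\in D}m_j+(\lambda/2)z_D^\top W_Dz_D\ge0$.*
- *(iii) If $H_B(0)\le\nu$, then $k^{-1}\sum_{j\in D}m_j\le2H_B(0)/(\lambda k)+C\lambda(\|W_D\|+\delta^2)$.*
- *(iv) Let $\psi\ge0$, $\|\psi\|\le\kappa\lambda/4$ and $v=V(z\circ\psi)$. Then $u^A(\theta+v)=u^A(\theta)+z\circ\psi$. If $H_B(0)\le\nu$, then $H_B(v)\ge H_B(0)+(\lambda/2)\sum_{j\in D}\psi_j$.*

*Proof.* (i) At any point of the segment from $\theta$ to $\theta+v$, we have $\|u^A\|_\infty\le C\lambda$. Let $\Delta=b^B-b^A$ at that point. By (15),
$$\|\Delta\|\le\|u^B-u^A\|+\|u_D^A\|,\qquad\|u^B-u^A\|\le\delta\|\Delta\|.$$
Outside $D$, both $|\Delta_j|$ and $|g_j^B-g_j^A|$ are at most $|u_j^B-u_j^A|$. Since $g^B-g^A=-\Sigma\Delta$, we get
$$\|\Delta\|+\|g^B-g^A\|\le C\lambda\sqrt k,\qquad\|\Delta_{S\setminus D}\|+\|(g^B-g^A)_{S\setminus D}\|\le C\delta\lambda\sqrt k. \tag{17}$$
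Now integrate $(g^B-g^A)^\top v$ along the segment.

(ii) By Lemma 2, in both cases $\bar b$ minimizes the loss on $\mathbb R^S$ with penalty $\min(\lambda|t|,\gamma\lambda^2/2)$. Subtract $\lambda z_j$ from $\bar b_j$ for each $j\in D$. The off-diagonal terms change the loss by $\lambda^2z_D^\top W_Dz_D/2$. The remaining contribution of coordinate $j$ is at most
$$\lambda^2/2+\lambda(u_j^A-\lambda)-\gamma\lambda^2/2=\lambda m_j\qquad(j\in D\cap A),$$
$$\lambda^2/2-\lambda g_j^A+\gamma\lambda^2/2-\lambda\bar b_j=\lambda m_j\qquad(j\in D\setminus A).$$
The total change is nonnegative, which proves (ii).

(iii) The quadratic terms in (7) at $b^B$ and $b^A$ differ by $-(g^A+g^B)^\top\Delta/2$. For the capped-$\ell_1$ penalty, all entries of $u^A$ and $u^B$ exceed $\lambda$. Substituting (15), we find
$$H_B(0)=\begin{cases}\lambda\sum_{j\in D}\{m_j+z_j(u_j^B-u_j^A)/2\},&\text{capped-}\ell_1,\\[2pt] \frac12\sum_{j\in D}\{(u_j^A+\lambda)m_j+z_ju_j^A(u_j^B-u_j^A)\},&\ell_0.\end{cases}$$
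Both expressions are at least $\lambda\sum_{j\in D}(m_j/2-|u_j^B-u_j^A|)$. By (17),
$$\sum_{j\in D}|u_j^B-u_j^A|\le\sqrt k\,\big(\|W_D\|\,\|\Delta_D\|+\delta\|\Delta_{S\setminus D}\|\big)\le C\lambda k(\|W_D\|+\delta^2).$$

(iv) Along the segment, all entries of $u^A$ are at least $t_*-2\kappa\lambda$. The same holds for $u^B$ if $H_B(0)\le\nu$. This lower bound is at least $\lambda$ for the capped-$\ell_1$ penalty and equals $\lambda/2$ for the $\ell_0$ penalty. From $\theta=b^A+\Sigma^{-1}g^A$ and (15), we obtain on the segment
$$\theta=Vu^A+\lambda(\Sigma^{-1}-I)1_{S\setminus A}\quad(\text{capped-}\ell_1),\qquad\theta=Vu^A\quad(\ell_0). \tag{18}$$
This gives the first assertion.

For the capped-$\ell_1$ penalty, $(g^B-g^A)^\top v=\lambda\sum_{j\in D}\psi_j$. For the $\ell_0$ penalty, the identity $\Sigma^{-1}(g^B-g^A)=b^A-b^B$ gives
$$(g^B-g^A)^\top v=\sum_{j\in A}\psi_jg_j^B+\sum_{j\in S\setminus A}\psi_jb_j^B=\sum_{j\in D}\psi_ju_j^B\ge\frac\lambda2\sum_{j\in D}\psi_j .$$
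Integration gives the second assertion. ∎

We now prove the proposition. Let $\tau_1=T_1h/s$ and fix $\eta\in(0,1)$. We will choose first $\omega\in(0,1)$ and then $a_0$. Put
$$w=\omega Kh/s=\omega\lambda\sqrt{K/n}.$$
Let $\mathcal H$ be the set of $\theta\in\mathcal G$ that satisfy:

- (H1) At most $\eta\omega K$ indices have $m_j\le w$.
- (H2) If $D=A\triangle B$ has size $k\in[1,a_0K]$ and $H_B(0)\le\lambda\tau_1k$, then $\sum_{j\in D}m_j\le kw/2$.

*Step 1: (H1) holds with probability tending to one.* Suppose it fails for some $\theta\in\mathcal G$. Then there is a set $F$ of size $k=\lceil\eta\omega K\rceil$ on which $m_j\le w$. By Lemma 4(ii), every $D\subseteq F$ satisfies
$$z_D^\top W_Dz_D\ge-2w|D|/\lambda\ge-2\sqrt{\omega/\eta}\,|D|\sqrt{k/n}.$$
Given $q$, take $\alpha$ from Lemma 3 and set $\omega=\alpha^2\eta/4$. The existence of signs on $F$ with this property is an event determined by $X$. We apply Lemma 3 to each of the $2^k$ sign vectors, and Proposition 2 conditionally on $X$. The failure probability is at most
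$$\binom sk(2q)^k(Cw/h)^k\le(Cq/\eta)^k.$$
This tends to zero if $q$ is a small multiple of $\eta$.

*Step 2: (H2) holds with probability tending to one.* We have $\tau_1/w=T_1/(\omega K)\to0$ and $\lambda\delta^2/w\le Ch/(\omega\lambda)\to0$. Also $\lambda\tau_1k\le T_1\lambda h\le\nu$. By Lemma 4(iii), a violation of (H2) therefore implies
$$w/2<k^{-1}\sum_{j\in D}m_j\le C\lambda\|W_D\| .$$
In particular $\|W_D\|\ge c\omega\sqrt{K/n}$. By Lemma 1, this has probability at most $2e^{-c\omega^2K}$ when $a_0\le c\omega^2$. By Proposition 2, the Cauchy–Schwarz inequality and the moment bound in Lemma 1, the failure probability is at most
$$\sum_{1\le k\le a_0K}\binom sk\Big(\frac{C\lambda\sqrt{k/n}}h\Big)^k2e^{-c\omega^2K}\le2e^{-c\omega^2K}\sum_{1\le k\le a_0K}\Big(\frac{CK}k\Big)^{k/2}.$$
This tends to zero once $a_0\ln(C/a_0)<c\omega^2$. Hence $P\{\theta\in\mathcal H\}\to1$.

*Step 3: enlarging the small margins.* For $\theta\in\mathcal H$, put
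$$\psi_j=4\tau_1(1-m_j/w)_+,\qquad v=V(z\circ\psi),\qquad\Psi(\theta)=\theta+v .$$
By (H1) and $K\le s$, we have $\|v\|\le2\|\psi\|\le8T_1h\sqrt{\eta/s}$. We claim that $A$ remains the only minimizer at $\Psi(\theta)$, and that (9) holds there.

If $H_B(0)>\nu$, Lemma 4(i) gives $H_B(v)\ge\nu-CT_1\lambda h>\lambda\tau_1s$. If $H_B(0)\le\nu$, Lemma 4(iv) gives $H_B(v)\ge H_B(0)$. The only remaining case is $k\le a_0K$ with $H_B(0)\le\lambda\tau_1k$. There Lemma 4(iv) and (H2) give
$$H_B(v)\ge2\lambda\tau_1\Big(k-\sum_{j\in D}m_j/w\Big)\ge\lambda\tau_1k .$$
This proves the claim.

*Step 4: the image of $\Psi$ has large probability.* By Step 3, $\Psi(\theta)$ determines $A$. For fixed $A$, (18) shows that $m$ is an invertible affine function of $\theta$. In these coordinates, $\Psi$ acts as
$$m_j\mapsto m_j+4\tau_1(1-m_j/w)_+,$$
which is strictly increasing. So $\Psi$ is injective on $\mathcal H$. It is piecewise affine, and by (H1) its Jacobian determinant is at least $1-(4\tau_1/w)\eta\omega K=1-4T_1\eta$.

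Let $\varphi$ be the density of $\theta$ given $X_S$. Then
$$\ln\frac{\varphi(\theta+v)}{\varphi(\theta)}=-\frac{v^\top\Sigma(\theta-\beta_S)+v^\top\Sigma v/2}{h^2}, \tag{19}$$
which is at least $-CT_1\sqrt\eta$ for the present $v$. We change variables conditionally on $X_S$ and then average over $X_S$. This gives
$$P\{\theta\in\Psi(\mathcal H)\}\ge(1-CT_1\sqrt\eta)\,P\{\theta\in\mathcal H\}.$$
The proposition follows by choosing $\eta$ with $CT_1\sqrt\eta\le\epsilon$. ∎

### 5.5 Proof of Theorem 2

We keep the notation of Subsection 5.4. Put $T=4\ln(2N/\epsilon)$ and $\tau=Th/s$. Apply Proposition 3 with $T_1=5C_3T$ and with $\epsilon/2$ in place of $\epsilon$. Let $r=a_0K$, and let $\mathcal R$ be the set of $\theta\in\mathcal G$ that satisfy (9). Then $P\{\theta\in\mathcal R\}\ge1-\epsilon/2-o(1)$.

*Step 1: a many-to-one map.* Define $\Phi(\theta)=\theta-\tau z(\theta)$ on $\mathcal R$. By (6), $\|g^A\|_\infty\le\lambda$. Since $u^A-\theta=(I-\Sigma^{-1})g^A$, we have $\|u^A-\theta\|_1\le2\delta\lambda s$. Also $z^\top(u^A-\beta_S)=\|u^A-\beta_S\|_1$. Therefore
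$$z^\top\Sigma(\theta-\beta_S)\ge\|\theta-\beta_S\|_1-2\|u^A-\theta\|_1-2\delta hs\ge hs\Big(\frac12-\frac{4\delta\lambda}h-2\delta\Big)\ge\frac{hs}3,$$
where we used $\delta\lambda/h\le C\lambda\sqrt s/\sigma\le C/C_0$. By (19),
$$\varphi(\Phi(\theta))\ge e^{T/3-T^2/s}\varphi(\theta)\ge e^{T/4}\varphi(\theta).$$

Let $\mathcal R'$ consist of those $\theta\in\mathcal R$ for which $\Phi(\theta)$ has at most $N$ preimages in $\mathcal R$. The map $\Phi$ is a translation on each of finitely many pieces. Hence
$$\int_{\mathcal R'}\varphi(\theta)\,d\theta\le e^{-T/4}\int_{\mathcal R'}\varphi(\Phi(\theta))\,d\theta\le Ne^{-T/4}=\epsilon/2.$$
Thus, with probability at least $1-\epsilon-o(1)$, the event of Proposition 1 occurs and there are distinct $\theta_0=\theta,\theta_1,\ldots,\theta_N\in\mathcal R$ with the same image. Let $A_i$ and $z^i$ be their optimal sets and sign vectors. Then
$$\theta_l-\theta_i=\tau(z^l-z^i). \tag{20}$$
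In particular, the sets $A_i$ are distinct, and $\|\theta_l-\theta_i\|\le2\tau\sqrt s\le\lambda$.

*Step 2: the sets $A_i$ are far apart.* Suppose that $1\le k=|A_i\triangle A_l|\le r$. The vector in (20) has norm $2\tau\sqrt k$. By (9) and Lemma 4(i), both applied at $\theta_i$,
$$M_{\theta_l}(A_l)-M_{\theta_l}(A_i)\ge5C_3\lambda\tau k-4C_3\lambda\tau k>0.$$
This contradicts the optimality of $A_l$ at $\theta_l$. Hence $|A_i\triangle A_l|>r$ for $i\ne l$.

*Step 3: each $A_i$ is surrounded by a barrier at the observed data.* Let $B\subseteq S$ and $1\le k=|A_i\triangle B|\le r$. Since $\|\theta-\theta_i\|_\infty\le2\tau$, the same two inequalities give
$$M_\theta(B)-M_\theta(A_i)\ge C_3\lambda\tau\big(3k-2\delta\sqrt{sk}\big).$$
By (5), $\delta^2s\le Cs^2/n=o(K)$. So the right side is positive for $r/4\le k\le r$.

Let $B_i$ minimize $M_\theta$ over the subsets of $S$ within distance $r$ of $A_i$. Then $|B_i\triangle A_i|<r/4$ and $B_0=A_0$. It follows that $B_i$ minimizes $M_\theta$ within distance $r/2$ of itself, and that $|B_i\triangle B_l|>r/2$ for $i\ne l$.

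Put $b^i=b^{B_i}$. By (16), $A(b^i)=B_i$, so $d(b^i,b^l)>r/2$ for $i\ne l$. Since $M_{\theta_i}(A_i)\le M_{\theta_i}(A_0)$, Lemma 4(i) also gives
$$L(b^i)-L(\widehat\beta)=M_\theta(B_i)-M_\theta(A_0)\le M_\theta(A_i)-M_\theta(A_0)\le4C_3T\lambda h\le\nu. \tag{21}$$
The left side is positive for $i\ge1$ because $\widehat\beta$ is unique.

*Step 4: variables outside $S$ provide no escape.* Suppose that $b\in\mathbb R^p$ satisfies $d(b,b^i)\le r/2$ and $L(b)<L(b^i)$. Let $B=A(b)$, and let $b'$ minimize $L_B$ over $\mathbb R^p$. By (21),
$$L(b')\le L_B(b')\le L(b)<L(b^i)\le\min L+\nu .$$
Proposition 1 then gives $|u_j(b')|\le\lambda/4$ for all $j\notin S$.

If some $j$ belonged to $B\setminus S$, then $b_j'=u_j(b')$. Setting this coordinate to zero and dropping $j$ from $B$ would lower the objective by at least $\lambda^2/2-\lambda^2/32>\nu$. This would produce a loss below $\min L$, so $B\subseteq S$.

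For $j\notin S$ we now have $b'_j=\pi(u_j(b'))=0$. Thus $b'$ is supported in $S$, and $M_\theta(B)<M_\theta(B_i)$. This contradicts Step 3. Each $b^i$ is therefore an $(r/2)$-local solution, and the theorem holds with $a=a_0/2$ and $a'=4C_3T$. ∎
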